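# The Exact Minimax Risk of Inference from Partial Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, with the exact leading constant, how accurately item preferences can be estimated from rankings of subsets of the items. The subsets may have any sizes. The noise may follow any Thurstone model with a positive density and finite Fisher information, including the Plackett–Luce model. Whenever the spectral gap of the comparison graph tends to infinity, however slowly, the minimax mean squared error is $1+o(1)$ times the worst-case Cramér–Rao bound. The key fact is that cutting a ranking into blocks of a large constant size loses almost no information, uniformly in the length of the ranking. We also find the exact optimum over all item assignments made in advance, and show that random assignment attains it. For the Plackett–Luce model we find the exact optimum over adaptive assignments as well.

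## 1 Introduction

In peer grading, crowdsourcing and recommendation, many users each order some of the available items, and one score per item must be recovered from these partial rankings. Hajek, Oh and Xu [1] analyzed this problem when the numbers of items and users grow together. For the Plackett–Luce (PL) model, they bounded the error of the maximum likelihood (ML) estimator through the spectral gap of a comparison graph. Their bound is optimal up to a logarithmic factor on expanders, so random assignment of items is optimal up to that factor.

Their work leads to three questions. First, what is the minimax error on graphs that are not expanders, and in models other than PL? Second, can a long ranking be broken into short pieces with a negligible loss of information? Third, is random assignment exactly optimal, and how does the best error depend on the range of the preferences? We address all three at the level of the leading constant.

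**Notation.** We write $e_i$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. A matrix $B\succeq0$ has eigenvalues $\lambda_1(B)\le\lambda_2(B)\le\cdots$ and pseudoinverse $B^\dagger$, and $\|x\|_B^2=x^\top Bx$. For $T\subseteq[n]$, $P_T$ is the orthogonal projection onto the vectors that are supported on $T$ and sum to zero, and $P=P_{[n]}$. Positive constants $c,C$ depend only on the noise law $F$ and the range $b$ defined below. A subscript marks any further dependence.

### 1.1 Problem setup

There are $n$ items and $m$ users. For a fixed $b>0$, the unknown preference vector $\theta^*$ lies in $\Theta_b=\{\theta\in[-b,b]^n:\mathbf 1^\top\theta=0\}$. Independently of the other users, user $j$ reports a ranking $\sigma_j$ of a set $S_j$ of size $k_j\ge2$. Put $k=\frac1m\sum_jk_j$ and $d=mk/n$.

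**Definition 1 (Thurstone model).** The ranking $\sigma_T$ of a set $T$ lists its items in decreasing order of $U_i=\theta_i+Z_i$, where the $Z_i$ are independent with a known distribution function $F$.

Our only assumption is that $F$ has a positive, absolutely continuous density $\mu$ with $I_\mu=\int(\mu')^2/\mu<\infty$. Gumbel noise gives the PL model, with $I_\mu=1$. Gaussian, Laplace and Cauchy noise, and finite mixtures of them, also qualify.

**Definition 2 (Comparison graph [1]).** The graph $G$ on $[n]$ has weights $A_{ii'}=\sum_{j:\,i,i'\in S_j}1/(k_j-1)$. Its Laplacian is
$$L=\sum_{j=1}^m\frac{k_j}{k_j-1}P_{S_j},$$
with eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le\lambda_n$.

Let $p_T(\tau;\theta)=\mathbb P_\theta[\sigma_T=\tau]$, let $s_T=\nabla_\theta\log p_T$, and let $I_T(\theta)$ be the covariance matrix of $s_T(\sigma_T;\theta)$. The Fisher information of the data is $I(\theta)=\sum_jI_{S_j}(\theta)$. The minimax risk and, for connected $G$, the worst-case Cramér–Rao bound are
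$$\mathcal R=\inf_{\hat\theta}\sup_{\theta^*\in\Theta_b}\mathbb E\|\hat\theta-\theta^*\|^2,\qquad \mathcal C=\sup_{\theta\in\Theta_b}\operatorname{Tr}I(\theta)^\dagger .$$

**Summary of main results.** Theorem 1 shows that blocks of constant size retain almost all of $I(\theta)$. Theorems 2 and 3 use this to prove matching lower and upper bounds. Together they give our main result, Corollary 1:
$$\mathcal R=(1+o(1))\,\mathcal C\qquad\text{whenever }\lambda_2\to\infty .$$
There is no condition on $n$, on the degrees, or on the sizes $k_j$. Theorem 4 identifies the smallest risk over all assignments made in advance as $(1+o(1))\kappa_kn^2/(mk)$, with a variational formula for $\kappa_k$. In the PL model $\kappa_k$ is of order $1+b/k$, and Theorem 5 shows that a second round of assignments removes the dependence on $b$.

### 1.2 Related Work

For pairwise comparisons with a strongly log-concave link, Shah et al. [2] proved the upper bound $O(n/\lambda_2)$ and conjectured the rate $\operatorname{Tr}L^\dagger$. Lee and Courtade [3] confirmed the lower-bound direction. For the Bradley–Terry model, Hendrickx, Olshevsky and Saligrama [4] found the minimax rate when each edge is sampled many times. Gao, Shen and Zhang [5] found the exact constant on Erdős–Rényi graphs whose degree grows at least logarithmically. Entrywise bounds on general graphs appear in [6, 7, 8]. In particular, Han, Luo and Xu [7] treat all graphs with $\lambda_2\gg\log^2n$.

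For longer rankings, Seshadri, Ragain and Ugander [9] removed the logarithm of [1] when the data are at least order $\log n$ full PL rankings. Han and Xu [10] proved asymptotic normality in the PL model for sets of bounded size, under connectivity and balance conditions. Vojnović and Yun [11] gave spectral-gap bounds for Thurstone models in which only the winner is observed. Breaking rankings into pairs is studied in [1, 12, 14], and Khetan and Oh [13] use larger pieces in the PL model to trade computation for accuracy.

We borrow several ideas. Bickel and Ritov [15] showed that ranks carry the semiparametric information in transformation models; see also [16]. Lemma 2 is a version of that principle, proved here under our assumptions. Our estimator follows Le Cam's one-step method [17, §5.7]. Bounding moments by averaging over partitions is due to Hoeffding [18]. Comparing the solution of a surrogate problem with its linearization at the truth is also the strategy of [7].

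## 2 Main results

### 2.1 Rank breaking information bound

**Definition 3 (Block breaking).** Fix an integer $r\ge3$. Let $\pi_j$ be a uniformly random partition of $S_j$ into $\lceil k_j/r\rceil$ parts whose sizes differ by at most one. A *block* is a pair $\alpha=(j,T)$ with weight $w_\alpha=\mathbb P[T\in\pi_j]>0$. Write $P_\alpha=P_T$, $I_\alpha=I_T$ and $s_\alpha(\theta)=s_T(\sigma_j|_T;\theta)$, and set
$$J(\theta)=\sum_\alpha w_\alpha I_\alpha(\theta).$$

Every block has between $2$ and $r$ items, and at least $r/2$ if $k_j>r$. The weights are deterministic.

**Theorem 1.** *There are numbers $\varepsilon_r\in[0,1)$, depending only on $F,b,r$ and tending to $0$ as $r\to\infty$, such that for every assignment and every $\theta\in[-b,b]^n$,*
$$cL\preceq I(\theta)\preceq I_\mu L,\qquad(1-\varepsilon_r)I(\theta)\preceq J(\theta)\preceq I(\theta).$$

The proof is by compactness and gives no rate for $\varepsilon_r$. If all $k_j\le r$, then $J=I$, and $\varepsilon_r$ can be replaced by $0$ throughout.

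**Comparison to previous work.** The independence-preserving breaking of [1] uses disjoint pairs. For a long PL ranking at $\theta=0$, these retain about a quarter of the information. Theorem 1 brings the retained fraction arbitrarily close to one, in all directions at once, with blocks whose size does not depend on $k_j$ or $n$.

### 2.2 Minimax lower bound

**Theorem 2.** *For every assignment,*
$$\mathcal R\ge\sum_{i=2}^n\frac1{I_\mu\lambda_i+4\pi^2/b^2}.$$
*If $G$ is connected, then for every $r\ge3$,*
$$\mathcal R\ge\big(1-\varepsilon_r-C_r\lambda_2^{-1/3}\big)\,\mathcal C .$$

**Comparison to previous work.** Theorem 2 of [1] gives a lower bound of order $\sum_{i\ge2}1/\lambda_i$ for unbiased estimators in the PL model, and its authors expected the same for all estimators. The first inequality proves this when $\lambda_2\ge1$; compare [3] for pairs. Some restriction is needed, because $\mathcal R\le nb^2$ while the sum has order $n^2$ on a path.

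### 2.3 One-step upper bound

Let $H$ be the distribution function of $Z_2-Z_1$, so that $i$ is ranked above $i'$ with probability $H(\theta_i-\theta_{i'})$. Let $\tilde H$ agree with $H$ on $[-2b,2b]$ and follow its tangent lines outside this interval. Write $i\succ_ji'$ if user $j$ ranks $i$ above $i'$, and put
$$\Phi(\theta)=\sum_{i<i'}A_{ii'}\tilde H(\theta_i-\theta_{i'})(e_i-e_{i'}).$$

**Definition 4 (One-step estimator).** For connected $G$, let the pilot $\tilde\theta\perp\mathbf 1$ solve
$$\Phi(\tilde\theta)=\sum_j\frac1{k_j-1}\sum_{i<i'\in S_j}\mathbb I\{i\succ_ji'\}(e_i-e_{i'}).\tag{1}$$
Let $\vartheta_\alpha$ be the projection of $P_\alpha\tilde\theta$ onto the centered ball of radius $b\sqrt r+1$. With $\hat J=\sum_\alpha w_\alpha I_\alpha(\vartheta_\alpha)$, set
$$\hat\theta_r=\hat J^\dagger\sum_\alpha w_\alpha\big[I_\alpha(\vartheta_\alpha)\vartheta_\alpha+s_\alpha(\vartheta_\alpha)\big].$$

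Equation (1) has a unique solution, since $\Phi$ is the gradient of a function that is strongly convex on $\mathbf 1^\perp$. The estimator requires one convex minimization, one linear solve, and the scores and information matrices of at most $\sum_jk_j^r$ blocks. The likelihood need not be concave.

**Theorem 3.** *If $G$ is connected, then for every $r\ge3$ and $\theta^*\in\Theta_b$,*
$$\mathbb E\|\hat\theta_r-\theta^*\|^2\le\Big(\frac1{\sqrt{1-\varepsilon_r}}+\frac{C_r}{\sqrt{\lambda_2}}\Big)^2\operatorname{Tr}I(\theta^*)^\dagger .$$

Combining Theorems 1–3, first with $r=3$ and then with $r$ growing slowly with $\lambda_2$, gives the main result.

**Corollary 1.** *If $\lambda_2\ge1$, then $c\operatorname{Tr}L^\dagger\le\mathcal R\le C\operatorname{Tr}L^\dagger$. Along any sequence of assignments with $\lambda_2\to\infty$,*
$$\mathcal R=(1+o(1))\sup_{\theta\in\Theta_b}\operatorname{Tr}I(\theta)^\dagger .$$
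*If the $k_j$ are bounded, the $o(1)$ term is $O(\lambda_2^{-1/3})$.*

**Comparison to previous work.** Theorems 3 and 4 of [1] concern the PL model, and bound the squared error by at best $O(mk\log n/\lambda_2^2)$. Since $(n-1)\lambda_2\le mk$ and $n\le mk$, our bound is $O(mk/\lambda_2^2)$ on every connected graph, and it can be far smaller. For example, rank each half of the items $n$ times and all items together $\ell$ times, with $1\le\ell\le n$. Then $\mathcal R$ has order $1$, while even a bound of the form $n/\lambda_2$ has order $n/\ell$.

To our knowledge, exact minimax constants have not been published for general graphs or for general Thurstone rankings of unbounded length. Our bounds are in expectation, like the lower bounds of [1], whereas its upper bounds hold with high probability. We make no claim about the ML estimator itself.

### 2.4 Optimal item assignment

Now suppose that every user ranks $k$ items and that the sets can be chosen. Let $\mathcal R^*$ be the infimum of the worst-case risk over all estimators and all assignments made in advance. Let $\mathcal R^*_{\rm ad}$ be the same infimum when $S_j$ may depend on earlier rankings. Assignments may be randomized, and the risk then averages over that randomness.

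For a probability measure $\nu$ on $[-b,b]$ and independent $X_2,\dots,X_k\sim\nu$, define
$$\iota_k(x,\nu)=\mathbb E\big[I_{[k]}(x,X_2,\dots,X_k)_{11}\big],\qquad\kappa_k=\sup_{\nu:\ \int x\,d\nu=0}\int\frac{\nu(dx)}{\iota_k(x,\nu)} .$$
Thus $\iota_k$ is the information that one ranking carries about an item whose competitors are drawn from $\nu$.

**Theorem 4.** *Let $n\to\infty$ and $mk/n\to\infty$, with $2\le k\le n$ varying arbitrarily. Then*
$$\mathcal R^*=(1+o(1))\,\kappa_k\frac{n^2}{mk}.$$
*This is attained with all but $o(m)$ of the sets drawn independently and uniformly at random, and with all of them so drawn if $mk\ge32n\log n$. Moreover, $\kappa_k\to1/I_\mu$ as $k\to\infty$. In the PL model,*
$$\max\Big\{1,\frac{2b}{k-1}\Big\}\le\kappa_k\le6\Big(1+\frac{\lceil2b\rceil}{k-1}\Big).$$

For large $k$, the error per item is therefore $(1+o(1))/(dI_\mu)$. This is the Cramér–Rao variance for $d$ direct observations of the item's utility, so to first order long rankings are as good as cardinal scores.

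**Theorem 5.** *In the PL model, under the same conditions,*
$$\mathcal R^*_{\rm ad}=(1+o(1))\,\kappa_k^0\frac{n^2}{mk},\qquad\kappa_k^0=\Big(1-\frac1k\sum_{\ell=1}^k\frac1\ell\Big)^{-1},$$
*and two rounds of assignments suffice.*

**Comparison to previous work.** In units of $n^2/(mk)$, the bounds of [1] for the PL model are about $1/2$ from below and $O(e^{8b}\log n)$ from above, the latter when $mk=\Omega(n\log n)$. Theorem 4 closes this gap. The simulations in [1] indicated a mild dependence on $b$, and the optimal dependence is in fact linear. The Cramér–Rao limit plotted there is $\kappa_k^0$, which Theorem 5 identifies as the exact adaptive constant for every $b$.

## 3 Proofs

Put $\psi=-\mu'/\mu$. Since $I_\mu<\infty$, we have $\mu'\in L^1$. Hence $\mu$ is bounded, $\mu'\in L^2$, and $\mathbb E\psi(Z)=0$. Differentiating under the integral gives
$$s_T(\sigma_T;\theta)=\mathbb E_\theta\Big[\sum_{i\in T}\psi(Z_i)e_i\,\Big|\,\sigma_T\Big].\tag{2}$$
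Therefore $I_T=I_\mu\mathrm{Id}-\Gamma_T$ on $\mathbb R^T$, where $\Gamma_T=\mathbb E\operatorname{Cov}\big((\psi(Z_i))_{i\in T}\mid\sigma_T\big)$. Let $\gamma_k$ be the supremum of the diagonal entries of $\Gamma_{[k]}(\theta)$ over $\theta\in[-b,b]^k$.

The function $p_T$ depends on $\theta$ only through $P_T\theta$. For disjoint $T_1,T_2,\ldots\subseteq S$, the scores $s_{T_l}$ are independent, and by (2) their sum is a conditional expectation of $s_S$. Hence
$$I_T\preceq I_\mu P_T,\qquad\sum_lI_{T_l}\preceq I_S.\tag{3}$$

Next, $P_T=|T|^{-1}\sum_{i<i'\in T}(e_i-e_{i'})(e_i-e_{i'})^\top$. By symmetry there is $a_j$ such that, for all distinct $i,i'\in S_j$,
$$\sum_{T\ni i,i'}\frac{w_{(j,T)}}{|T|}=\frac{a_j}{k_j-1}.\tag{4}$$
Thus $\sum_Tw_{(j,T)}P_T=a_j\frac{k_j}{k_j-1}P_{S_j}$. Taking traces gives $a_j=1-\lceil k_j/r\rceil/k_j\in[\frac12,1]$, so
$$L/2\preceq\sum_\alpha w_\alpha P_\alpha\preceq L.\tag{5}$$

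### 3.1 Proof of Theorem 1

We begin with three properties of a single ranking.

**Lemma 1.** *(a) The function $p_T(\tau;\cdot)$ is positive and $C^3$. (b) If $\|P_T\theta\|\le R$, then $I_T(\theta)\succeq c_R|T|^{-1}P_T$. (c) $\gamma_k\to0$ as $k\to\infty$.*

*Proof.* (a) Positivity follows from $\mu>0$. Take $T=[t]$ and $\tau$ the identity. Then $p_T$ is the joint distribution function of $(Z_{l+1}-Z_l)_{l<t}$, evaluated at $z_l=\theta_l-\theta_{l+1}$. Its derivative in $z_l$ is
$$f_l(\theta)=\int_{u_1>\dots>u_l=u_{l+1}>\dots>u_t}\ \prod_i\mu(u_i-\theta_i),$$
where the integral is over the $t-1$ free variables. This is a multilinear form in the $t$ shifted densities. It is bounded by the product of the $L^2$ norms of factors $l,l+1$ and the $L^1$ norms of the others.

The curve $x\mapsto\mu(\cdot-x)$ is $C^1$ in both spaces. So $f_l$ is $C^1$, and $\partial_i\partial_{i'}f_l$ is continuous for $i\ne i'$. Shift invariance gives $\partial_if_l=-\sum_{i'\ne i}\partial_{i'}f_l$, so $\partial_i^2f_l$ also exists and is continuous. Hence $f_l\in C^2$.

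(b) By (3), for each pair in $T$,
$$I_T\succeq I_{\{i,i'\}}=\frac{(H')^2}{H(1-H)}(\theta_i-\theta_{i'})\,(e_i-e_{i'})(e_i-e_{i'})^\top .$$
The function $H'$ is positive and continuous. Average over the pairs.

(c) Let $Y$ be the fraction of the other items that are ranked below item $i$, and let $Q(u)=\frac1{k-1}\sum_{i'\ne i}F(u-\theta_{i'})$. Given $U_i$, the variable $Y$ has mean $Q(U_i)$ and variance at most $1/(k-1)$. On every bounded interval, $Q'$ is bounded below uniformly in $k$ and $\theta$.

Put $\hat Z=Q^{-1}(Y)-\theta_i$, with $\hat Z=0$ if $Y\in\{0,1\}$. Then $\hat Z-Z_i\to0$ in probability, uniformly in $\theta$. For any continuous, compactly supported $\psi_0$,
$$(\Gamma_{[k]})_{ii}\le\mathbb E\big(\psi(Z_i)-\psi_0(\hat Z)\big)^2\le2\,\mathbb E\big(\psi(Z_i)-\psi_0(Z_i)\big)^2+o(1).$$
The first term on the right can be made arbitrarily small. ∎

The next lemma finds sums that can be recovered from a long ranking. Fix a probability measure $\nu$ on $[-b,b]$. Let $X\sim\nu$ and $Z\sim F$ be independent, and let $U=X+Z$ have distribution function $Q$ and density $q>0$. Let $\mathcal H$ be the Hilbert space of square-integrable $h(X,U)$ with $\mathbb E[h\mid X]=0$. For a locally absolutely continuous function $a$, put
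$$Da(x,u)=a(u)\psi(u-x)-a'(u)=-\frac{\partial_u[a(u)\mu(u-x)]}{\mu(u-x)} .$$
Let $\mathcal N\subseteq\mathcal H$ be the closure of $\{Da:a\in C_c^\infty\}$. These are the scores of increasing transformations of the utility scale. For $t$ independent copies of $(X,U)$, define
$$V_t(h)=\frac1t\,\mathbb E\operatorname{Var}\Big(\sum_{i\le t}h(X_i,U_i)\,\Big|\,X_1,\dots,X_t,\sigma_{[t]}\Big).$$
Then $V_t^{1/2}$ is a seminorm on $\mathcal H$, bounded by the norm.

**Lemma 2.** *If $h\in\mathcal H$ is orthogonal to $\mathcal N$, then $V_t(h)\to0$.*

*Proof.* The set $\mathcal K=\{h\in\mathcal H:V_t(h)\to0\}$ is a closed subspace. It suffices to show that every $\eta\in\mathcal H$ orthogonal to $\mathcal K$ lies in $\mathcal N$.

Take a bounded measurable $f$ and an integer $p\ge1$. Let $W_t$ be the average of $f(X_{i_0})\mathbb I\{U_{i_1},\dots,U_{i_p}\le U_{i_0}\}$ over distinct indices in $[t]$. Put $q_f(u)=\int f(x)\mu(u-x)\,\nu(dx)$ and
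$$h(x,u)=f(x)Q(u)^p+p\int_u^\infty Q^{p-1}q_f .$$
This is the sum of the conditional expectations of the kernel given each one of its $p+1$ arguments. A U-statistic with bounded kernel differs from its linear projection by a term of variance $O(t^{-2})$ [17, §12.1]. So $tW_t-\sum_ih(X_i,U_i)$ has variance $O(1)$. Since $W_t$ is a function of the $X_i$ and the ranking, $h-\mathbb E[h\mid X]\in\mathcal K$.

Define
$$N(x,u)=\int_u^\infty\eta(x,y)\mu(y-x)\,dy,\qquad N_f(u)=\int f(x)N(x,u)\,\nu(dx),\qquad\beta=N_1 .$$
All three vanish at $u=\pm\infty$. Integration by parts gives
$$0=\mathbb E[\eta h]=p\int Q^{p-1}\big(N_f-\beta q_f/q\big)\,q\,du .$$
The function in parentheses is bounded and continuous. Substitute $y=Q(u)$. Since $p$ is arbitrary and polynomials are dense in $L^2[0,1]$, this function vanishes identically.

Put $a=\beta/q$. Since $f$ is arbitrary, for $\nu$-almost every $x$ we have $N(x,u)=a(u)\mu(u-x)$, first for all rational $u$ and then for all $u$ by continuity. Differentiating in $u$ gives
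$$\eta=Da=a\,(\psi(Z)+q'/q)-\beta'/q .$$
Here $-\beta'/q=\mathbb E[\eta\mid U]$, so both terms on the right are square integrable.

Let $\beta_\delta=\operatorname{sgn}(\beta)(|\beta|-\delta)_+$ and $a_\delta=\beta_\delta/q$. Then $|a_\delta|\le|a|$ and $|\beta_\delta'|\le|\beta'|$. As $\delta\to0$, we have $a_\delta\to a$ and $\beta_\delta'\to\beta'$ almost everywhere. By dominated convergence, $Da_\delta\to\eta$ in $\mathcal H$.

Finally, $a_\delta$ is bounded and compactly supported, and $a_\delta'(U)=a_\delta(U)\psi(Z)-Da_\delta$ is square integrable. As $q$ is bounded below on compact sets, $a_\delta'\in L^2(\mathbb R)$. Mollifications of $a_\delta$ converge uniformly, and their derivatives converge in $L^2$. Hence $Da_\delta\in\mathcal N$, and so $\eta\in\mathcal N$. ∎

*Proof of Theorem 1.* Lemma 1(b), (3) and (5) give $c_rL\preceq J\preceq I\preceq I_\mu L$. Taking $r=3$ proves the first claim. The same chain shows that the smallest admissible $\varepsilon_r$ is less than one.

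Both $I$ and $J$ are sums over users, so consider a single user. Suppose $\varepsilon_r\not\to0$. Then there are $\delta>0$ and a sequence of tuples $(r,k,\theta,v)$ with $k>r\to\infty$, $\theta\in[-b,b]^k$, $\|v\|^2=k$ and
$$v^\top\big(I(\theta)-J(\theta)\big)v\ge\delta k.\tag{6}$$
Pass to a subsequence along which the measures with masses $1/k$ and $v_i/k$ at the points $\theta_i$ converge weakly, to $\nu$ and $\nu'$ respectively. By Cauchy–Schwarz, $|\int f\,d\nu'|\le\|f\|_{L^2(\nu)}$ for continuous $f$. So $d\nu'=\bar v\,d\nu$ with $\bar v\in L^2(\nu)$. Let $h_0=\bar v(X)\psi(Z)$, and let $\zeta$ be the squared norm of its projection onto $\mathcal N$.

*The whole ranking.* For $a\in C_c^\infty$, we claim that $\mathbb E[\sum_iDa(\theta_i,U_i)\mid\sigma_{[k]}]=0$. On the region $u_1>\dots>u_k$, integrate the $i$th term first over $u_i$. The result is $B_i-B_{i-1}$, where $B_i$ is the integral of $a(u_i)\prod_l\mu(u_l-\theta_l)$ over the face $u_i=u_{i+1}$, and $B_0=B_k=0$. The sum telescopes to zero, and the same holds for every other ordering.

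By this claim, (2) and Jensen's inequality,
$$\frac{v^\top Iv}k\le\frac1k\sum_i\mathbb E\big(v_i\psi(Z_i)-Da(\theta_i,U_i)\big)^2\longrightarrow I_\mu-2\langle h_0,Da\rangle+\|Da\|^2 .$$
The limit holds because $x\mapsto Da(x,x+Z)$ is continuous in $L^2$. Taking the infimum over $a$ gives $\limsup v^\top Iv/k\le I_\mu-\zeta$.

*The blocks.* Fix $t\ge2$. Cut each part of the partition at random into sets of size $t$, discarding fewer than $t$ items per part. This yields at least $(1-2t/r)k/t$ disjoint sets, each uniformly distributed. Let $(i_1,\dots,i_t)$ be a uniform tuple of distinct indices, and write $\Gamma=\Gamma_{[t]}$. By (3),
$$\frac{v^\top Jv}k\ge\Big(1-\frac{2t}r\Big)\Big(I_\mu-\gamma_t-(t-1)\,\mathbb E\big[v_{i_1}v_{i_2}\Gamma_{12}(\theta_{i_1},\dots,\theta_{i_t})\big]\Big).$$
For independent indices, $\mathbb E[v_{i_1}^2v_{i_2}^2]=1$ and a repetition has probability at most $t^2/k$. By Cauchy–Schwarz, passing to independent indices changes the expectation above by $o(1)$. Since $\Gamma_{12}$ is continuous, the expectation therefore tends to $\mathbb E[\bar v(X_1)\bar v(X_2)\Gamma_{12}(X_1,\dots,X_t)]$. Also,
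$$V_t(h_0)=\mathbb E[\bar v(X_1)^2\Gamma_{11}]+(t-1)\,\mathbb E[\bar v(X_1)\bar v(X_2)\Gamma_{12}],$$
and the first term is nonnegative. Hence $\liminf v^\top Jv/k\ge I_\mu-\gamma_t-V_t(h_0)$.

Split $h_0$ into its components in $\mathcal N$ and $\mathcal N^\perp$. Lemma 2 gives $\limsup_tV_t(h_0)\le\zeta$. Letting $t\to\infty$ and using Lemma 1(c), we obtain $\liminf v^\top Jv/k\ge I_\mu-\zeta$. This contradicts (6). ∎

### 3.2 Proof of Theorem 2

We use the multivariate van Trees inequality [19], with the squared-cosine prior that also appears in [1].

**Lemma 3.** *Let $0<\delta\le b/2$ and $\theta^0\in\Theta_{b-2\delta}$. Let $x$ have independent entries with density $\delta^{-1}\cos^2(\pi x_i/2\delta)$ on $[-\delta,\delta]$, and put $\bar I=\mathbb EI(\theta^0+x)$. Then $\theta^*=\theta^0+Px$ lies in $\Theta_b$, and under this prior every estimator satisfies*
$$\mathbb E\|\hat\theta-\theta^*\|^2\ge\sum_{i=2}^n\frac1{\lambda_i(\bar I)+\pi^2/\delta^2}\ge\Big(1-\frac1n\Big)^2\sum_{i=1}^n\frac1{\bar I_{ii}+\pi^2/\delta^2}.$$

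*Proof.* Membership in $\Theta_b$ follows from $\|Px\|_\infty\le2\delta$. Let $Y$ be the gradient in $x$ of the log joint density of $x$ and the data, and let $\Delta=\hat\theta-\theta^0-x$. Then $\mathbb EYY^\top=B:=\bar I+\pi^2\delta^{-2}\mathrm{Id}$. Integration by parts gives $\mathbb E\Delta Y^\top=\mathrm{Id}$, so $\mathbb E\Delta\Delta^\top\succeq B^{-1}$.

The risk is thus at least $\mathbb E\|P\Delta\|^2\ge\operatorname{Tr}(PB^{-1}P)$. This equals the first sum because $\bar I\mathbf 1=0$. The second bound follows from $(Pe_i)^\top B^{-1}Pe_i\ge(e_i^\top Pe_i)^2/B_{ii}$. ∎

*Proof of Theorem 2.* For the first inequality, take $\theta^0=0$ and $\delta=b/2$, and use $\bar I\preceq I_\mu L$.

For the second, let $\theta,\theta'\in[-b,b]^n$. Lemma 1(a) and (5) give $J(\theta')\preceq J(\theta)+C_r\|\theta-\theta'\|_\infty L$. By Theorem 1,
$$(1-\varepsilon_r)I(\theta')\preceq\big(1+C_r\|\theta-\theta'\|_\infty\big)I(\theta).\tag{7}$$
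Put $\delta=\lambda_2^{-1/3}$. We may assume $\delta\le b/2$, since otherwise the claim is trivial for $C_r\ge2/b$. Given $\theta\in\Theta_b$, take $\theta^0=(1-2\delta/b)\theta$. Then $\|\theta^0+x-\theta\|_\infty\le3\delta$. Also, $\pi^2/\delta^2=\pi^2\delta\lambda_2\le C\delta\lambda_i(I(\theta))$ for $i\ge2$. By (7),
$$\lambda_i(\bar I)+\frac{\pi^2}{\delta^2}\le\frac{1+C_r\delta}{1-\varepsilon_r}\,\lambda_i(I(\theta)),\qquad i\ge2.$$
Apply Lemma 3 and take the supremum over $\theta$. ∎

### 3.3 Proof of Theorem 3

We show that $\hat\theta_r-\theta^*$ is a linear statistic plus a remainder whose squared $L$-norm has mean at most $C_r\operatorname{Tr}L^\dagger$. Passing to the Euclidean norm then gains a factor $1/\lambda_2$.

If $y_\alpha=P_\alpha y_\alpha$, then Cauchy–Schwarz and (5) give $\langle x,\sum w_\alpha y_\alpha\rangle^2\le\|x\|_L^2\sum w_\alpha\|y_\alpha\|^2$ for all $x$. That is,
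$$\Big\|\sum_\alpha w_\alpha y_\alpha\Big\|_{L^\dagger}^2\le\sum_\alpha w_\alpha\|y_\alpha\|^2.\tag{8}$$
The same holds for unweighted sums over users, because $\sum_jP_{S_j}\preceq L$.

**Lemma 4.** *For each block $\alpha=(j,T)$, let the vector $g_\alpha=P_\alpha g_\alpha$ and the matrix $M_\alpha=P_\alpha M_\alpha P_\alpha$ be mean-zero functions of $\sigma_j|_T$ with norm at most one. Put $g=\sum w_\alpha g_\alpha$ and $M=\sum w_\alpha M_\alpha$. Let $K$ be deterministic, with $0\preceq K\preceq L^\dagger$. Then $\operatorname{Cov}(g)\preceq\sum w_\alpha\operatorname{Cov}(g_\alpha)$, and*
$$\sum_\alpha w_\alpha\mathbb E\|P_\alpha Kg\|^4\le3r\operatorname{Tr}L^\dagger,\qquad\mathbb E\|MKg\|_{L^\dagger}^2\le6\operatorname{Tr}L^\dagger .$$

*Proof.* Note that $KLK\preceq L^\dagger$. The vector $g$ is the average of $\sum_{\alpha\in\pi}g_\alpha$ over the partitions $\pi=(\pi_j)$. For fixed $\pi$, these summands are independent and $\sum_{\alpha\in\pi}P_\alpha\preceq L$. Jensen's inequality gives the covariance bound.

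Independent centered variables with $|Y_l|\le y_l$ satisfy $\mathbb E(\sum Y_l)^4\le3(\sum y_l^2)^2$. So Jensen's inequality also gives, for every unit vector $u$,
$$\mathbb E\langle u,Kg\rangle^4\le3(u^\top KLKu)^2\le3(u^\top L^\dagger u)^2\le3\|L^\dagger u\|^2 .$$
Summing over an orthonormal basis of the range of $P_\alpha$ yields $\mathbb E\|P_\alpha Kg\|^4\le3r\operatorname{Tr}(L^\dagger P_\alpha L^\dagger)$. The fourth-moment bound now follows from (5).

For the last bound, group the terms by user, so that $g=\sum_jg_j$ and $M=\sum_jM_j$. Averaging over $\pi_j$ shows that $\operatorname{Cov}(g_j)\preceq P_{S_j}$ and $\|M_j\|\le1$. By (8) for users,
$$\mathbb E\Big\|\sum_jM_jKg_j\Big\|_{L^\dagger}^2\le\sum_j\mathbb E\|Kg_j\|^2\le\operatorname{Tr}(KLK)\le\operatorname{Tr}L^\dagger .$$
Two terms of the form $M_jKg_{j'}$ with $j\ne j'$ are uncorrelated unless they involve the same two users. Put $R_j=P_{S_j}L^\dagger P_{S_j}$. Then
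$$\mathbb E\Big\|\sum_{j\ne j'}M_jKg_{j'}\Big\|_{L^\dagger}^2\le2\sum_j\mathbb E\operatorname{Tr}(M_j^\top R_jM_jR_j)\le2\sum_j\|L^\dagger P_{S_j}\|_F^2\le2\operatorname{Tr}L^\dagger .$$
The triangle inequality finishes the proof, since $(1+\sqrt2)^2\le6$. ∎

*Proof of Theorem 3.* We apply Lemma 4 after rescaling by constants $C_r$.

*The pilot.* By (1) and (4), $\Phi(\tilde\theta)-\Phi(\theta^*)=g^0=\sum w_\alpha g_\alpha^0$, where
$$g^0_{(j,T)}=\frac1{a_j|T|}\sum_{i<i'\in T}\big(\mathbb I\{i\succ_ji'\}-H(\theta_i^*-\theta_{i'}^*)\big)(e_i-e_{i'}).$$
The function $\tilde H'$ is Lipschitz and at least $c$, so $B=\nabla\Phi(\theta^*)\succeq cL$. Put $\xi^0=B^\dagger g^0$ and $\rho=\tilde\theta-\theta^*-\xi^0$. Then
$$\begin{aligned}c\|\rho\|_L^2&\le\langle\rho,\Phi(\tilde\theta)-\Phi(\theta^*+\xi^0)\rangle\\&=\langle\rho,\Phi(\theta^*)+B\xi^0-\Phi(\theta^*+\xi^0)\rangle\le C\sum_{i<i'}A_{ii'}|\rho_i-\rho_{i'}|(\xi_i^0-\xi_{i'}^0)^2.\end{aligned}$$
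By Cauchy–Schwarz and (4),
$$\|\rho\|_L^2\le C\sum_{i<i'}A_{ii'}(\xi_i^0-\xi_{i'}^0)^4\le C\sum_\alpha w_\alpha\|P_\alpha\xi^0\|^4.\tag{9}$$

*The projections.* Put
$$\delta_\alpha=\vartheta_\alpha-P_\alpha\theta^*,\qquad x_\alpha=\|P_\alpha(\xi^0+\rho)\|,\qquad z_\alpha=\min(x_\alpha,x_\alpha^2).$$
Since $\|P_\alpha\theta^*\|\le b\sqrt r$, we have $\|\delta_\alpha\|\le\min(x_\alpha,C_r)$, and $\delta_\alpha=P_\alpha(\xi^0+\rho)$ whenever $x_\alpha\le1$. Considering which of $\|P_\alpha\xi^0\|$ and $\|P_\alpha\rho\|$ is larger shows that $z_\alpha\le4\|P_\alpha\xi^0\|^2+2\|P_\alpha\rho\|$. Hence
$$\|\delta_\alpha\|^2+\|\delta_\alpha-P_\alpha\xi^0\|\le C_rz_\alpha+\|P_\alpha\rho\|\le C_r\big(\|P_\alpha\xi^0\|^2+\|P_\alpha\rho\|\big).\tag{10}$$

*The correction.* Put
$$\xi=J(\theta^*)^\dagger\sum_\alpha w_\alpha s_\alpha(\theta^*),\qquad M_\alpha=\nabla s_\alpha(\theta^*)+I_\alpha(\theta^*).$$
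Both $s_\alpha(\theta^*)$ and $M_\alpha$ have mean zero and norm at most $C_r$. By Lemma 1(a), $s_\alpha$ and $I_\alpha$ have two bounded derivatives on the ball in Definition 4. Taylor's theorem and (10) give
$$I_\alpha(\vartheta_\alpha)(\delta_\alpha-\xi)+s_\alpha(\vartheta_\alpha)=s_\alpha(\theta^*)-I_\alpha(\theta^*)\xi+M_\alpha\xi^0+y_\alpha,$$
where $y_\alpha=P_\alpha y_\alpha$ and
$$\begin{aligned}\|y_\alpha\|&\le C_r\big(\|\delta_\alpha\|^2+\|\delta_\alpha\|\|P_\alpha\xi\|+\|\delta_\alpha-P_\alpha\xi^0\|\big)\\&\le C_r\big(\|P_\alpha\xi^0\|^2+\|P_\alpha\xi\|^2+\|P_\alpha\rho\|\big).\end{aligned}$$
Sum the identity with weights $w_\alpha$. The first two terms on its right cancel. With $\Delta=\hat\theta_r-\theta^*-\xi$, this leaves
$$\hat J\Delta=M\xi^0+\sum_\alpha w_\alpha y_\alpha .$$
Lemma 1(b) and (5) give $\hat J\succeq c_rL$ for every outcome, so $\|\Delta\|_L\le C_r\|\hat J\Delta\|_{L^\dagger}$. By (5), (8), (9) and Lemma 4, $\mathbb E\|\Delta\|_L^2\le C_r\operatorname{Tr}L^\dagger$. Since $\Delta\perp\mathbf 1$ and $I(\theta^*)\preceq I_\mu L$,
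$$\mathbb E\|\Delta\|^2\le C_r\lambda_2^{-1}\operatorname{Tr}I(\theta^*)^\dagger .$$
The covariance bound of Lemma 4 and Theorem 1 give
$$\mathbb E\|\xi\|^2\le\operatorname{Tr}J(\theta^*)^\dagger\le(1-\varepsilon_r)^{-1}\operatorname{Tr}I(\theta^*)^\dagger.$$
Minkowski's inequality completes the proof. ∎

### 3.4 Proof of Theorem 4

Two lemmas are needed. The first guarantees a spectral gap with few users, and the second describes the information in random sets.

**Lemma 5.** *For $2\le k\le n$, there is an assignment of at most $Cn/k$ sets of size $k$ with $\lambda_2\ge c$.*

*Proof.* Put $t=\lfloor k/2\rfloor$. Split $[n]$ evenly into $N=\lceil n/t\rceil\ge2$ groups, so that their sizes lie in $[t/2,t]$. Take a multigraph on the groups with $O(N)$ edges and Laplacian gap at least an absolute constant. One is obtained by merging vertices of a Margulis expander [21].

For each edge $\{V,V'\}$, assign a $k$-set $S\supseteq V\cup V'$. With $\bar x_V$ the mean of $x$ on $V$,
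$$\|P_Sx\|^2\ge\|P_{V\cup V'}x\|^2\ge\|P_Vx\|^2+\|P_{V'}x\|^2+\tfrac t4(\bar x_V-\bar x_{V'})^2.$$
Summing over edges gives $\|x\|_L^2\ge\sum_V\|P_Vx\|^2+c\min_z\sum_V|V|(\bar x_V-z)^2\ge c\|Px\|^2$. ∎

**Lemma 6.** *Let $\theta\in[-b,b]^n$ have empirical distribution $\nu$, and let $\Lambda$ be diagonal with $\Lambda_{ii}=\iota_k(\theta_i,\nu)$. Let $I'$ be the sum of $I_S(\theta)$ over $m'$ independent uniform $k$-sets $S$. If $n\to\infty$ and $d'=m'k/n\to\infty$, then $\mathbb E\|I'/d'-\Lambda\|_F^2=o(n)$, uniformly in $\theta$ and $k$.*

*Proof.* Let $B=\mathbb EI'/d'=(n/k)\mathbb EI_S$. Since $\|I_S\|_F^2\le kI_\mu^2$, independence gives $\mathbb E\|I'/d'-B\|_F^2\le nI_\mu^2/d'$.

For $i\ne i'$, we have $(I_S)_{ii'}=-(\Gamma_S)_{ii'}$ and $\mathbb P[i,i'\in S]\le(k/n)^2$. By Cauchy–Schwarz,
$$\sum_{i\ne i'}B_{ii'}^2\le\mathbb E\|\Gamma_S\|_F^2\le I_\mu\,\mathbb E\operatorname{Tr}\Gamma_S\le I_\mu k\gamma_k .$$

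The numbers $B_{ii}$ and $\Lambda_{ii}$ average the same quantity, which lies in $[I_\mu-\gamma_k,I_\mu]$. The first uses distinct competitors other than $i$, and the second uses independent uniform competitors. These two laws are within total variation distance $k^2/n$. Hence $|B_{ii}-\Lambda_{ii}|\le\gamma_k\min(1,k^2/n)$.

Lemma 1(c) now gives the claim, on treating $k\le n^{1/4}$ and $k>n^{1/4}$ separately. ∎

*Proof of Theorem 4.* By Theorem 1, $c\le\iota_k\le I_\mu$.

*Upper bound.* Fix a small $\epsilon>0$. Repeat the assignment of Lemma 5 $\lceil\epsilon d\rceil$ times, which takes at most $C\epsilon m$ users. Give uniform random sets to the other $m'$ users. Then $\lambda_2\ge c\epsilon d\to\infty$ for every draw. By Theorem 3 with $r$ growing slowly, the risk given the sets is at most $(1+o(1))\operatorname{Tr}I(\theta^*)^\dagger$.

In the notation of Lemma 6, $I(\theta^*)\succeq I'$ and $\lambda_2(I(\theta^*))\ge ad'$ with $a=c\epsilon$. The function $f(x)=1/\max(x,a)$ is $a^{-2}$-Lipschitz. The Hoffman–Wielandt inequality states that $\sum_i(\lambda_i(B)-\lambda_i(B'))^2\le\|B-B'\|_F^2$ for symmetric $B,B'$. It gives
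$$d'\operatorname{Tr}I(\theta^*)^\dagger\le\sum_if\big(\lambda_i(I'/d')\big)\le\operatorname{Tr}\Lambda^{-1}+a^{-2}\sqrt n\,\|I'/d'-\Lambda\|_F.\tag{11}$$
Here $\operatorname{Tr}\Lambda^{-1}\le n\kappa_k$, and the last term has mean $o(n)$. Letting $\epsilon\to0$ slowly proves the bound.

Suppose now that $d\ge32\log n$ and all sets are random. The matrix Chernoff bound [20] concerns a sum of independent positive semidefinite matrices of norm at most $R$, in dimension at most $n$. If the mean of the sum has least eigenvalue at least $d$, then the sum has least eigenvalue below $d/2$ with probability at most $ne^{-d/(8R)}$.

Apply this to $L$ on $\mathbf 1^\perp$, where $R=2$ and $\mathbb EL=\frac{mk}{n-1}P$. When $\lambda_2\ge d/2$, (11) holds with $d'=d$ and $a=c$. Otherwise output $0$, which adds at most $nb^2e^{-d/32}=o(n/d)$ to the risk.

*Lower bound.* Condition on the assignment, and let $d_i$ count the sets containing $i$. Fix $\epsilon>0$. By (7), there is $\delta\in(0,b/3)$, depending only on $F,b,\epsilon$, such that $I(\theta')\preceq(1+\epsilon)I(\theta)$ whenever $\theta,\theta'\in[-b,b]^n$ and $\|\theta-\theta'\|_\infty\le4\delta$.

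Let $\nu$ have mean zero, draw $y_1,\dots,y_n$ independently from $\nu$, and let $\mathcal E=\{|\mathbf 1^\top y|\le n\delta\}$. Chebyshev's inequality gives $\mathbb P[\mathcal E\mid y_i]\ge1-b^2/(n\delta^2)$.

On $\mathcal E$, apply Lemma 3 with $\theta^0=(1-3\delta/b)Py\in\Theta_{b-2\delta}$. Up to a common shift, $\theta^0+x$ equals $(1-3\delta/b)y+x$. This point lies in $[-b,b]^n$, within $4\delta$ of $y$ in every coordinate. So $\bar I\preceq(1+\epsilon)I(y)$.

We have $\mathbb E[I(y)_{ii}\mid y_i]=d_i\iota_k(y_i,\nu)$. Average Lemma 3 over $y$, using $\mathbb E[\mathbb I_{\mathcal E}/W]\ge\mathbb P[\mathcal E]^2/\mathbb EW$ for $W>0$, conditionally on $y_i$. The Bayes risk is at least
$$(1-o(1))\sum_i\int\frac{\nu(du)}{(1+\epsilon)d_i\iota_k(u,\nu)+\pi^2/\delta^2}\ge(1-o(1))\int\frac{n\,\nu(du)}{(1+\epsilon)d\,\iota_k(u,\nu)+\pi^2/\delta^2},$$
by convexity and $\sum_id_i=nd$. The prior does not depend on the assignment, so the bound also covers randomized assignments. It is uniform in $\nu$ and $k$. Take the supremum over $\nu$, use $d\to\infty$ and $\iota_k\ge c$, and then let $\epsilon\to0$.

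*The constant.* Since $I_\mu-\gamma_k\le\iota_k\le I_\mu$, we have $\kappa_k\to1/I_\mu$.

In the PL model, $H$ is the logistic function. The ranking is formed by repeatedly selecting one of the remaining items with probability proportional to $e^{\theta_i}$. Let $p^{(\ell)}$ be the vector of selection probabilities in round $\ell$. The score is a sum of martingale differences, so
$$(I_S)_{ii}=\mathbb E\sum_{\ell=1}^kp_i^{(\ell)}\big(1-p_i^{(\ell)}\big).\tag{12}$$
This is the expectation of $1-p_i^{(\ell)}$ in the round in which $i$ is selected. That quantity is at most $\sum_{i'\ne i}\mathbb I\{i\succ i'\}H(\theta_{i'}-\theta_i)$, so $(I_S)_{ii}\le\sum_{i'\ne i}H'(\theta_i-\theta_{i'})$. For uniform $\nu$, this gives $\iota_k\le(k-1)/(2b)$. Together with $\iota_k\le1$, it proves the lower bound on $\kappa_k$.

For the upper bound, partition $[-b,b]$ into $\lceil2b\rceil$ intervals of length at most one. Suppose $x$ lies in an interval of $\nu$-mass $p>0$. Some competitor falls in the same interval with probability
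$$1-(1-p)^{k-1}\ge\frac{(k-1)p}{1+(k-1)p}.$$
In that case (3) gives $(I_{[k]})_{11}\ge H'(1)>1/6$. The interval therefore contributes at most $6\big(p+\frac1{k-1}\big)$ to $\int d\nu/\iota_k$. Sum over the intervals. ∎

### 3.5 Proof of Theorem 5

By (12), $\operatorname{Tr}I_S=\mathbb E\sum_\ell(1-\|p^{(\ell)}\|^2)\le\sum_{\ell=1}^k(1-1/\ell)=k/\kappa_k^0$. Equality holds when $\theta$ is constant on $S$.

*Lower bound.* Condition on the internal randomness of an adaptive scheme. The likelihood is still $\prod_jp_{S_j}(\sigma_j;\theta)$, and the users' scores are martingale differences. So the Fisher information is $\mathbb E\sum_jI_{S_j}(\theta)$, whose trace is at most $mk/\kappa_k^0$. The proof of Lemma 3 applies unchanged. With $\theta^0=0$ and $\delta=b/2$, convexity gives
$$\mathcal R^*_{\rm ad}\ge\frac{(n-1)^2}{mk/\kappa_k^0+4\pi^2n/b^2}=(1-o(1))\,\kappa_k^0\frac{n^2}{mk}.$$

*Upper bound.* By passing to subsequences, assume that $k\to\infty$ or that $k$ is fixed. In the first case Theorem 4 suffices, since $\kappa_k$ and $\kappa_k^0$ both tend to one.

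For fixed $k$, fix a small $\epsilon>0$ and an integer $N$. In the first round, repeat the assignment of Lemma 5 $\lceil\epsilon d\rceil$ times. Theorem 3, followed by clipping, gives $\bar\theta\in[-b,b]^n$ with $\mathbb E\|\bar\theta-\theta^*\|^2=o(n)$. Sort the items by $\bar\theta$, and cut the list into $N$ consecutive groups whose sizes differ by at most one.

In the second round, use the same repeated assignment again. Divide the remaining users equally among the groups, and give each a uniform $k$-subset of its group. Estimate $\theta^*$ from the second round alone.

Condition on the first round and apply Lemma 6 within each group. Then (11) holds with $d'\ge(1-C\epsilon)d$, with a last term of mean $o(n)$, and with $\Lambda_{ii}=\iota_k(\theta_i^*,\nu_i)$. Here $\nu_i$ is the empirical distribution of $\theta^*$ on the group of $i$.

The entry $(I_{[k]})_{11}$ is Lipschitz on $[-b,b]^k$, is bounded below there, and equals $1/\kappa_k^0$ at constant vectors. Therefore
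$$\operatorname{Tr}\Lambda^{-1}-n\kappa_k^0\le C_k\sum_i\int|\theta_i^*-u|\,\nu_i(du)\le C_k\big(2\|\bar\theta-\theta^*\|_1+2b\lceil n/N\rceil\big).$$
The last step uses that the ranges of $\bar\theta$ on the groups sum to at most $2b$. Since $\mathbb E\|\bar\theta-\theta^*\|_1=o(n)$, Theorem 3 and (11) bound the risk by
$$\frac{\kappa_k^0+C_k/N+o(1)}{1-C\epsilon}\cdot\frac nd .$$
Letting $N\to\infty$ and $\epsilon\to0$ slowly completes the proof. ∎
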